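\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,framed,chngcntr}
\counterwithin*{section}{part}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\mmse}{\mathrm{mmse}}

\title{Spatially Coupled Generalized Memory AMP:\\ Bayes Optimality with Fast Transforms and Multiple Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian, Liu and Chen showed that generalized memory approximate message passing (GMAMP) reaches the minimum mean square error (MMSE) that the replica method predicts for a generalized linear model (GLM). Their theorem needs Haar-distributed singular vectors and a state evolution with only one fixed point. We show that the uniqueness condition, the Haar distribution and the appeal to the replica method can all be removed when the singular vectors may be designed. For any bounded spectrum, we use randomized Fourier or cosine transforms to build a spatially coupled matrix with exactly the prescribed singular values, together with a matching algorithm, SC-GMAMP. We treat every prior of finite variance and a class of non-linear channels that includes noisy clipping and noiseless quantization. With an arbitrarily small fraction of pilots, SC-GMAMP comes within any fixed $\varepsilon$ of the true MMSE in $\cO(N\log N)$ operations. We also prove that this MMSE is given by the global minimizer of the replica potential of the uncoupled model.

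Part I (main text) contains the construction and the results. Part II (supplementary information, SI) contains the proofs.
\end{abstract}

\tableofcontents

\subsection*{Notations}
The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $d\in\{1,2\}$ is its real dimension. Over $\mathbb R$, ``unitary'' means orthogonal. $\cN(0,v)$ is the centered Gaussian law on $\mathbb F$ with second absolute moment $v$, circular if $\mathbb F=\mathbb C$. Inequalities between vectors hold coordinatewise. Logarithms are natural, and $C$ denotes constants that may change from line to line.

\part{Main text}

\section{Introduction}
In a generalized linear model (GLM), a signal $\bm x$ is estimated from $\bm y=Q(\bm{Ax})$, where $Q$ is a possibly random symbol-by-symbol map such as a quantizer or a clipper. When $\bm A$ has independent and identically distributed (IID) Gaussian entries, generalized approximate message passing (GAMP) \cite{gamp} is described by a scalar state evolution (SE), and the minimum mean square error (MMSE) is known \cite{bkmmz}.

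For unitarily invariant matrices, the role of AMP is played by orthogonal/vector AMP (OAMP/VAMP) \cite{oamp,vamp,takeuchi} and its extension GVAMP \cite{gvamp,pandit}. Memory AMP \cite{mamp} avoids their matrix inverse in the linear case. Tian, Liu and Chen \cite{gmamp} extended this idea to the GLM. Their main result \cite[Theorem 3]{gmamp} is that the algorithm BO-GMAMP, at cost $\cO(MN)$ per iteration, has the fixed point of GVAMP, and hence attains the replica prediction for the MMSE when that fixed point is unique. Later work supplied other inverse-free algorithms \cite{rigamp} and spectral initialization \cite{zjvm}.

The theorem of \cite{gmamp} has three restrictions. First, uniqueness can fail badly. In Section~\ref{sec:ex}, the fixed point reached by GVAMP has an error of at least about $0.45$ at every noise level, while the replica MMSE tends to zero. Second, the benchmark is a prediction. It has been confirmed, for example, for IID matrices \cite{bkmmz} and for linear channels under a high-temperature condition \cite{lfsw}. Third, the singular vectors must be Haar distributed, which excludes the fast transforms used in the simulations of \cite{gmamp}.

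The known remedy for multiple fixed points is spatial coupling (SC) \cite{kru,kmssz,djm}. Two results are closest to ours. Pascual Cobo, Hsieh and Venkataramanan \cite{cobo} proved that SC-GAMP on a coupled Gaussian matrix attains the MMSE of the IID Gaussian GLM. Takeuchi \cite{scoamp} analyzed OAMP for coupled \emph{linear} models with orthogonally invariant sections; see also \cite{scvamp}. His coupling changes the effective spectrum: row-orthogonal sections lead to the potential of an IID Gaussian matrix. Coupled orthogonal, Fourier and Hadamard matrices were studied by the replica method and by experiment in \cite{wen,bsk}. To our knowledge, no published result covers non-linear channels with a general spectrum, either with Haar matrices or with fast transforms.

In this paper, we couple both sets of singular vectors and leave the singular values unchanged. Each set is a product of overlapping randomized fast transforms. We construct a memory algorithm, SC-GMAMP, and prove its SE. We then show that the SE reaches the global minimizer of the replica potential, and that the resulting error is the true MMSE of the coupled system. Table~\ref{tab} gives a comparison.

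\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Algorithm & Matrix & Channel & Unique fixed point & Benchmark\\
\midrule
BO-GMAMP \cite{gmamp} & Haar, any spectrum & GLM & needed & replica MMSE\\
SC-GAMP \cite{cobo} & coupled Gaussian & GLM & not needed & MMSE of the IID model\\
SC-OAMP \cite{scoamp} & coupled Haar & linear & not needed & potential of a modified spectrum\\
SC-GMAMP & coupled DFT, any spectrum & GLM & not needed & true MMSE $=$ replica MMSE\\
\bottomrule
\end{tabular}
\caption{\footnotesize SC-GMAMP and the closest earlier results.}\label{tab}
\end{table}

Like all results on spatial coupling, ours requires some freedom in the design of the matrix. It also uses a small fraction of pilots. We make no claim that an efficient algorithm reaches the MMSE of an uncoupled Haar matrix with several fixed points.

Several tools come from earlier work. The update rules are those of expectation propagation, as in multi-layer VAMP \cite{pandit}. The analysis of Haar matrices is the conditioning method of \cite{vamp,takeuchi}. The passage to fast transforms follows the graph expansions of \cite{af,male,dls,wzf}. Potential functions for coupled recursions are developed in \cite{yedla}, and the reading of a coupled fixed point as an energy-conserving motion appears in \cite{ttk}. The converse is an area argument in the manner of \cite{mmu,bmdk}.

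\section{Preliminaries}
\subsection{Problem Model}
We observe
\begin{equation}\label{model}
y_i=Q(z_i,\nu_i),\qquad \bm z=\bm{Ax},\qquad \bm A\in\mathbb F^{M\times N}.
\end{equation}
The noise variables $\nu_i$ are IID copies of $\nu$, and the signal, matrix and noise are independent. Each $x_i$ may come with side information $\sS_i$, which is trivial in the basic problem. A \emph{pilot} is an entry of $\bm x$ that is revealed to the receiver. Let $\cC$ consist of $\bm A$ and its factors, the side information and the pilots, and put
\[
\mmse_N=\tfrac1N\E\|\bm x-\E\{\bm x|\bm y,\cC\}\|^2 .
\]
An estimator is \emph{Bayes optimal} if its normalized mean square error (MSE) exceeds $\mmse_N$ by a vanishing amount.

\subsection{Assumptions}
The variables $\sS_i$, $\nu_i$ and $y_i$ take values in Euclidean spaces. We assume the following throughout.
\begin{itemize}
\item[A1.] The pairs $(x_i,\sS_i)$ are IID copies of $(X,\sS)$, where $\rho=\E|X|^2<\infty$ and $X$ is not a function of $\sS$.
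\item[A2.] $M/N\to\delta\in(0,\infty)$. The eigenvalues of $\bm A^\HH\bm A$ lie in a fixed interval $[0,\Lambda]$, and their empirical law converges to that of a variable $\lambda$ with $\bar\lambda=\E\lambda>0$.
\item[A3.] Let $\rho_z=\rho\bar\lambda/\delta$, $Z\sim\cN(0,\rho_z)$ and $Y=Q(Z,\nu)$. The map $Q$ is almost surely continuous at $(Z,\nu)$. The divergence $D(z)=\mathrm{KL}(P_{Q(z,\nu)}\|P_Y)$ is continuous almost everywhere and at most $C(1+|z|^2)$.
\end{itemize}
In particular $I(Z;Y)=\E D(Z)<\infty$. A3 holds for every almost surely continuous $Q$ with finitely many values, each of positive probability, so noiseless quantizers are allowed. It also holds for $Q_0(z)$ plus Gaussian noise when $Q_0$ is almost everywhere continuous with at most linear growth. This covers the clipping channel of \cite{gmamp} and the phase retrieval channel $Q_0(z)=|z|$.

\subsection{Overview of GVAMP and the Replica Potential}
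Let $W\sim\cN(0,1)$ be independent noise. For $h\ge1/\rho_z$, write $Z$ as the sum of $\Omega_h\sim\cN(0,\rho_z-1/h)$ and an independent $\cN(0,1/h)$ variable. Define
\[
m_X(g)=\E|X-\E\{X|gX+\sqrt gW,\sS\}|^2,\quad m_Z(h)=\E|Z-\E\{Z|\Omega_h,Y\}|^2,\quad J(h)=\tfrac2dI(Z;Y|\Omega_h).
\]
The SE of GVAMP acts on four precisions $\theta=(f,g,h,k)\ge\theta^0=(1/\rho,0,1/\rho_z,0)$. It is the map $\cT(\theta)=(F(g),G(f,k),H(f,k),K(h))$, where
\begin{equation}\label{maps}
\begin{aligned}
F(g)&=\frac1{m_X(g)}-g,& G(f,k)&=\Big(\E\frac1{f+\lambda k}\Big)^{-1}-f,\\
K(h)&=\frac1{m_Z(h)}-h,& H(f,k)&=\delta\Big(\E\frac\lambda{f+\lambda k}\Big)^{-1}-k.
\end{aligned}
\end{equation}
The MSE at $\theta$ is $m_X(g)$. The map $\cT$ is monotone, so its iterates from $\theta^0$ tend to its \emph{least} fixed point.

In these variables, the replica potential \cite{kaba,reeves,gabrie} is $P(\theta)=\cA(g)+\cR(\theta)$, with
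\begin{equation}\label{pot}
\cA(g)=\int_0^gm_X,\qquad \cR(\theta)=\delta J(h)+\E\log\Big(1+\frac{\lambda k}f\Big)-\log\Big(1+\frac gf\Big)-\delta\log\Big(1+\frac kh\Big).
\end{equation}
Its critical points are the fixed points of $\cT$. We count perfect recovery as one more fixed point, written $\infty$. At this point $g=h=\infty$, $m_X=J=\cR=0$ and $P=\cA(\infty)\le\infty$.

\begin{definition}[Replica MMSE]
Let $P^*$ be the minimum of $P$ over all fixed points, and let $\cM$ be the set of fixed points attaining it. Put
\[
\cE^-=\min_{\cM}m_X(g),\qquad \cE^+=\max_{\cM}m_X(g),\qquad J^+=\max_{\cM}J(h).
\]
We call $\cE^-$ the replica MMSE.
\end{definition}
These extrema exist by SI, Section~\ref{si:pot}. The values $\cE^\pm$ differ only when two fixed points tie for the minimum.

\section{Staircase Transformation Matrices}
\subsection{Flat Rotations}
\begin{definition}[Flat rotation]
A flat rotation of size $R$ is a product $\bm O=\bm\Delta\bm\Pi\bm F\bm\Pi'\bm\Delta'$ of independent $R\times R$ matrices. Here $\bm\Pi,\bm\Pi'$ are uniform permutation matrices, and $\bm\Delta,\bm\Delta'$ are diagonal with IID entries uniform on $\{u\in\mathbb F:|u|=1\}$. The matrix $\bm F$ is unitary, with $\E\max_{i,j}|F_{ij}|^q\le R^{-q/2+o(1)}$ for each fixed $q\ge1$ as $R\to\infty$.
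\end{definition}
One may take for $\bm F$ a discrete Fourier (DFT), cosine or Hadamard matrix. A Haar matrix is also a flat rotation.

\subsection{Staircase Coupling}
Split a vector into $B$ blocks of equal size. A \emph{staircase of memory $w$} is a product $\bm O_{B-w}\cdots\bm O_1$, where $\bm O_j$ applies an independent flat rotation to blocks $j,\dots,j+w$ and fixes the other blocks. This is a lossless state-space system in the sense of filter bank theory \cite{vaid}.

Fix integers $L,w,w'$, and let $B=L+w+w'$, $N=Bn$ and $M=Bm$. Our matrix is
\begin{equation}\label{matrix}
\bm A=\bm U\bm\Sigma\bm V .
\end{equation}
Here $\bm V$ is a staircase of memory $w$ on blocks of size $n$, and $\bm U$ is an independent staircase of memory $w'$ on blocks of size $m$. The matrix $\bm\Sigma$ is deterministic and block diagonal. Its $B$ blocks are nonnegative diagonal $m\times n$ matrices, each satisfying A2 as $n\to\infty$. Any list of singular values that satisfies A2 can be arranged in this way, by sorting it and dealing it to the blocks in turn. The first $w+w'$ blocks of $\bm x$ are pilots.

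For a \emph{site} $l=1,\dots,L$, let $\bm V_l$ be rotation number $l+w'$ of $\bm V$, let $\bm\Sigma_l$ be block number $l+w'$ of $\bm\Sigma$, and let $\bm U_l$ be rotation number $l$ of $\bm U$. Let $\bm x_l$ be block $l+w+w'$ of $\bm x$, and $\bm z_l$ block $l$ of $\bm z$. Then
\begin{equation}\label{flow}
\begin{bmatrix}\bm u_l\\ \bm s_l\end{bmatrix}=\bm V_l\begin{bmatrix}\bm s_{l-1}\\ \bm x_l\end{bmatrix},\qquad \bm v_l=\bm\Sigma_l\bm u_l,\qquad
\begin{bmatrix}\bm z_l\\ \bm r_l\end{bmatrix}=\bm U_l\begin{bmatrix}\bm r_{l-1}\\ \bm v_l\end{bmatrix},
\end{equation}
with states $\bm s_l\in\mathbb F^{wn}$ and $\bm r_l\in\mathbb F^{w'm}$. The pilots determine $\bm s_0$ and $\bm r_0$.

We use two designs. \emph{Two-sided coupling} has $w'=w$ and is allowed for every channel. \emph{One-sided coupling} has $w'=0$ and is allowed when
\begin{equation}\label{cond}
K(h)/h\ \text{ is nonincreasing.}
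\end{equation}

\section{Spatially Coupled Generalized Memory AMP}
\subsection{The Algorithm}
As in the memory iterative process of \cite{gmamp}, there are two symbol-by-symbol non-linear estimators (NLEs) and a memory linear estimator (MLE). The parameters are computed offline. Define
\[
\mathsf M_w(a,b;s)=\Big[\frac w{w+1}\cdot\frac1{a+s}+\frac1{w+1}\cdot\frac1{b+s}\Big]^{-1}-s .
\]
Start from $\theta_l^0=\theta^0$ and iterate, with all right-hand sides taken at time $t$,
\begin{equation}\label{se}
\begin{aligned}
f_l^{t+1}&=\mathsf M_w(f_{l-1},F(g_l);g_l),& g_l^{t+1}&=\mathsf M_w(g_{l+1},G(f_l,k_l);f_l),\\
h_l^{t+1}&=\mathsf M_{w'}(h_{l-1},H(f_l,k_l);k_l),& k_l^{t+1}&=\mathsf M_{w'}(k_{l+1},K(h_l);h_l).
\end{aligned}
\end{equation}
The boundary values are $f_0=h_0=\infty$ and $g_{L+1}=k_{L+1}=0$. For $w=w'=0$, this is the iteration of $\cT$.

Write $\bm b=\bm{Oa}$ for any of the $2L$ rotations in \eqref{flow}. It carries a forward message $\bm b^+$ and a backward message $\bm a^-$, whose parts are named as in \eqref{flow}. For example, $\bm V_l$ carries $\bm b^+=[\bm u_l^+;\bm s_l^+]$ and $\bm a^-=[\bm s_{l-1}^-;\bm x_l^-]$. The parameters $(f,g)$ of the rotation are $(f_l^t,g_l^t)$ for $\bm V_l$ and $(h_l^t,k_l^t)$ for $\bm U_l$. Primes on $f$ and $g$ denote time $t+1$.

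\begin{framed}
\noindent\emph{SC-GMAMP.} All messages start at zero. Throughout, $\hat{\bm s}_0=\bm s_0$, $\hat{\bm r}_0=\bm r_0$, and $\bm s_L^-,\bm r_L^-$ are zero. For $t=0,\dots,T$ and all $l$, compute
\begin{align}
\text{NLE:}\quad&\hat{\bm x}_l=\phi_{l,t}(\bm x_l^-,\bm\sS_l),\qquad \hat{\bm z}_l=\psi_{l,t}(\bm z_l^+,\bm y_l),\label{nle}\\
\text{MLE:}\quad&\hat{\bm s}_l=\frac{f_l\bm s_l^++\bm s_l^-}{f_l+g_{l+1}},\qquad \hat{\bm r}_l=\frac{h_l\bm r_l^++\bm r_l^-}{h_l+k_{l+1}},\label{mle1}\\
&\hat{\bm u}_l=(f_l\bm I+k_l\bm\Sigma_l^\HH\bm\Sigma_l)^{-1}(f_l\bm u_l^++\bm\Sigma_l^\HH\bm v_l^-),\qquad\hat{\bm v}_l=\bm\Sigma_l\hat{\bm u}_l .\label{mle2}
\end{align}
Then update the messages of all rotations simultaneously:
\begin{equation}\label{upd}
\bm b^+\leftarrow\tfrac1{f'}\bm O\big[(f'+g)\hat{\bm a}-\bm a^-\big],\qquad \bm a^-\leftarrow\bm O^\HH\big[(f+g')\hat{\bm b}-f\bm b^+\big].
\end{equation}
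The output $\hat{\bm x}^T$ consists of the pilot blocks and the $\hat{\bm x}_l$ of time $T$.
\end{framed}
The functions $\phi_{l,t}$ and $\psi_{l,t}$ are bounded Lipschitz approximations, in $L^2$, of $\E\{X|gX+\sqrt gW,\sS\}$ and $\E\{Z|\Omega_h,Y\}$ at $g=g_l^t$ and $h=h_l^t$. The matrix inverted in \eqref{mle2} is diagonal.

\subsection{Asymptotic IID Gaussianity and State Evolution}
\begin{theorem}[State evolution]\label{th:se}
Fix $w,w',L,T$ and $\eta>0$, and let $n\to\infty$. The NLEs can be chosen independently of $n$ so that the following hold for all flat rotations, all $l$ and all $t\le T$.
\begin{itemize}
\item[(a)] With probability tending to one, $\bm x_l^-$ and $\bm z_l^+$ are within distance $\eta\sqrt n$ of vectors $\bar{\bm x}_l^-$ and $\bar{\bm z}_l^+$ that do not depend on $\eta$. The empirical laws of $(\bar{\bm x}_l^-,\bm x_l,\bm\sS_l)$ and $(\bar{\bm z}_l^+,\bm z_l,\bm\nu_l)$ converge weakly in probability to the laws of $(gX+\sqrt gW,X,\sS)$ and $(\Omega_h,Z,\nu)$, where $g=g_l^t$ and $h=h_l^t$.
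\item[(b)] $\limsup_n\big|\frac1n\E\|\bm x_l-\hat{\bm x}_l\|^2-m_X(g_l^t)\big|\le\eta$.
\end{itemize}
\end{theorem}
The proof is in SI, Section~\ref{si:se}.

\subsection{Convergence and Bayes Optimality}
The next two theorems hold for two-sided coupling, and also for one-sided coupling under \eqref{cond}.

\begin{theorem}[Threshold saturation]\label{th:sat}
For every $\varepsilon>0$ and every sufficiently large $w$, there is $L_0$ with the following property. For every $L$ and all sufficiently large $t$, all but at most $L_0$ sites satisfy
\[
m_X(g_l^t)<\cE^++\varepsilon,\qquad J(h_l^t)<J^++\varepsilon .
\]
\end{theorem}
The proof is in SI, Section~\ref{si:sat}. Our main result follows. To cover ties in the potential, we allow each entry of $\bm x$ to be an additional pilot, independently with probability $\pi$.

\begin{theorem}[Bayes optimality]\label{th:main}
Assume A1--A3, with any number of fixed points. For every $\varepsilon>0$ there are $w,L,T,\pi$ and NLEs, all independent of $n$, with $\pi+(w+w')/B<\varepsilon$, such that for all flat rotations
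\[
\cE^--\varepsilon\ \le\ \liminf_{n\to\infty}\mmse_N\ \le\ \limsup_{n\to\infty}\tfrac1N\E\|\bm x-\hat{\bm x}^T\|^2\ \le\ \cE^-+\varepsilon .
\]
If $\cE^-=\cE^+$, one may take $\pi=0$. Moreover, for $\pi=0$, with or without ties,
\[
\lim_{w\to\infty}\limsup_{L\to\infty}\limsup_{n\to\infty}\Big|\tfrac1NI(\bm x;\bm y|\cC)-\tfrac d2P^*\Big|=0 .
\]
\end{theorem}
The proof is in SI, Section~\ref{si:opt}. If $\varepsilon$ decreases slowly with $n$, SC-GMAMP is Bayes optimal with $o(N)$ pilots. The replica method only suggests the function \eqref{pot}, and no step of the proof relies on it.

\subsection{Complexity Comparison}
An iteration applies each rotation and its adjoint once. With Fourier or cosine transforms, it takes $\cO(wN\log N)$ time and $\cO(wN)$ space, against $\cO(MN)$ for both in \cite{gmamp}. Since $w$ and $T$ do not depend on $N$, the total time is $\cO(N\log N)$. We do not estimate how the constant depends on $\varepsilon$.

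\subsection{SC-GMAMP for Given Channel Matrices}
In communications, the matrix in front of $Q$ is usually given, and only a precoder can be designed, as in \cite{rm}. One-sided coupling covers this situation.

\begin{proposition}\label{pr:given}
(a) For Haar rotations, Theorems~\ref{th:se} and~\ref{th:main} remain true if the blocks of $\bm\Sigma$ are arbitrary matrices satisfying A2, independent of the rotations. The algorithm then needs only a bounded number of products with these blocks and their adjoints. For $w'=0$, it applies to $B$ independent uses of the unitarily invariant model of \cite{gmamp}, preceded by the precoder $\bm V$.

(b) Condition \eqref{cond} holds for additive Gaussian noise. It also holds for the real one-bit channel $Y=\mathrm{sign}(Z+\sigma\nu)$ with $\nu\sim\cN(0,1)$ and $\sigma\ge0$.
\end{proposition}

\section{An Example}\label{sec:ex}
\begin{proposition}\label{pr:ex}
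Let $\mathbb F=\mathbb R$, let $X$ be uniform on $\{\pm1\}$, and let $\bm A\bm A^\HH=\delta^{-1}\bm I$ with $\delta<m_X(1)\approx0.45$.

(a) For every channel, the least fixed point of $\cT$ has MSE at least $m_X(1)$. With pilots of probability $\pi$, its MSE is at least $(1-\pi)m_X(1)$ as long as this number is at least $\delta$.

(b) $\cE^+\to0$ along every sequence of channels with $I(Z;Y)\to\infty$.
\end{proposition}
Part (b) applies to the clipping channel of \cite{gmamp} as the noise vanishes. For that channel, the fixed point of GVAMP and BO-GMAMP stays at an error of at least $m_X(1)$, while SC-GMAMP reaches an arbitrarily small error with the same singular values. Both propositions are proved in SI, Section~\ref{si:prop}.

\newpage
\part{Supplementary information}

\section{Properties of the Potential}\label{si:pot}
We use two standard facts. The first is the I-MMSE identity \cite{gsv}. If $\bm x$ has a finite second moment, $\cG$ is any side information, and $\bm o_\gamma=\sqrt\gamma\bm x+\cN(0,\bm I)$ with independent noise, then
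\[
I(\bm x;\bm o_\gamma|\cG)=\frac d2\int_0^\gamma\E\|\bm x-\E\{\bm x|\cG,\bm o_s\}\|^2ds .
\]
The second is that mutual information is lower semicontinuous under weak convergence of the joint law \cite{pw}.

\subsection{Monotonicity and Gradient}
The variable $\Omega_h$ is equivalent to a Gaussian observation of $Z$ at signal-to-noise ratio (SNR) $h-1/\rho_z$. So both $m_X$ and $m_Z$ are MMSE functions of Gaussian channels with side information. They are continuous, by Bayes' formula and uniform integrability, and $0<m_X(g)\le1/g$ by A1.

Since $I(Z;Y|\Omega_h)=I(Z;Y)+I(Z;\Omega_h|Y)-I(Z;\Omega_h)$, the I-MMSE identity gives $J'(h)=m_Z(h)-1/h\le0$. The Markov chain $\Omega_h-Z-Y$ gives
\begin{equation}\label{Jid}
\tfrac d2J(h)=I(Z;Y)-I(\Omega_h;Y),
\end{equation}
so $J(h)\to0$ as $h\to\infty$ by lower semicontinuity. The Gaussian rate-distortion bound gives
\begin{equation}\label{rd}
\log\big(1+K(h)/h\big)=-\log\big(h\,m_Z(h)\big)\le J(h).
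\end{equation}
In particular, $K$ is finite.

For any such MMSE function $m$, the function $1/m(s)-s$ is nondecreasing. Indeed, an observation at SNR $s+s'$ is equivalent to two independent observations at SNRs $s$ and $s'$. The best linear combination of the second with the posterior mean given the first has error at most $(1/m(s)+s')^{-1}$. Thus $F$ and $K$ are nondecreasing.

For a random $\omega\in[0,\infty]$, the function $(\E\frac1{\omega+s})^{-1}-s$ has a nonnegative derivative in $s$, by the Cauchy--Schwarz inequality. Apply this to $\omega=\lambda k$, to a two-point law, and to $\omega=f/\lambda'$, where $\lambda'$ has the limiting spectral law of $\bm A\bm A^\HH$. It follows that $G$, $\mathsf M_w$ and $H$ are nondecreasing in every argument. Also, $\mathsf M_w$ lies between its first two arguments, $\cT(\theta^0)\ge\theta^0$, and $G(f,k)\le\bar\lambda k$ by Jensen's inequality.

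Differentiating \eqref{pot} gives
\begin{equation}\label{grad}
\begin{aligned}
\partial_gP&=\frac1{F+g}-\frac1{f+g},&\partial_fP&=\frac1{f+G}-\frac1{f+g},\\
\partial_kP&=\frac\delta{H+k}-\frac\delta{h+k},&\partial_hP&=\frac\delta{h+K}-\frac\delta{h+k}.
\end{aligned}
\end{equation}
These derivatives have the signs of $f-F$, $g-G$, $h-H$ and $k-K$, respectively.

\subsection{Sub-solutions and Super-solutions}
A finite $\theta\ge\theta^0$ is a \emph{sub-solution} if $\theta\le\cT(\theta)$, and a \emph{super-solution} if $\theta\ge\cT(\theta)$.

To handle noiseless channels we also cap $K$. Let $\cT^\kappa$ be $\cT$ with $K$ replaced by $K^\kappa=\min\{K,\kappa\}$, and put
\[
P^\kappa(\theta)=P(\theta)+\delta\int_{1/\rho_z}^h\Big(\frac1{u+K^\kappa(u)}-\frac1{u+K(u)}\Big)du .
\]
Then \eqref{grad} holds for $P^\kappa$ and $\cT^\kappa$. The integrand lies between $0$ and the integrable function $-J'$. Hence $P^\kappa\ge P$, and $P^\kappa\to P$ uniformly as $\kappa\to\infty$. Every finite fixed point of $\cT^\kappa$ is a sub-solution of $\cT$.

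\begin{lemma}\label{le:pot}
(a) Along sub-solutions with $|\theta|\to\infty$, we have $g,h\to\infty$ and $\cR(\theta)\to0$. Hence $P$, $m_X(g)$ and $J(h)$ are continuous on the compact set formed by the sub-solutions and $\infty$.

(b) $P^*$ is finite and attained, and $P\ge P^*$ at every sub-solution and every super-solution. A sub-solution with $P=P^*$ belongs to $\cM$.

(c) For every $\eta>0$, some $\cT^\kappa$ has a finite fixed point $\theta^*$ with $P^\kappa(\theta^*)\le P^*+\eta$.
\end{lemma}

\emph{Proof.} (a) A sub-solution satisfies $f\le F(g)$, $g\le\bar\lambda k$ and $k\le K(h)$. So $|\theta|\to\infty$ forces $h\to\infty$, and then $k/h\to0$ by \eqref{rd}. From $h\le H(f,k)\le\delta(f+\Lambda k)/\bar\lambda$ we get $\liminf f/h>0$. Therefore $f\to\infty$ and $g\to\infty$, while $k/f$ and $g/f$ tend to zero. Every term of $\cR$ thus tends to zero.

(b) Let $\theta$ be a super-solution, and let $\theta'$ lie on the segment from $\theta$ to $\cT(\theta)$. Then $\theta'\ge\cT(\theta)\ge\cT(\theta')$, so $\nabla P(\theta')\ge0$ by \eqref{grad}. Hence $P(\cT(\theta))\le P(\theta)$. The iterates of $\theta$ decrease to a fixed point, which gives $P(\theta)\ge P^*$.

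For a sub-solution, the iterates increase, $\nabla P\le0$ on each segment, and $P$ again does not increase. The limit is a finite fixed point or $\infty$, so $P(\theta)\ge P^*$ by (a). In particular $P^*\le P(\theta^0)<\infty$, and $P^*$ is attained by compactness.

Finally, suppose that a sub-solution $\theta$ has $P(\theta)=P^*$ but is not fixed. Put $\theta'=(\theta+\cT(\theta))/2$, which is also a sub-solution with $P(\theta')=P^*$. We show below that this is impossible, after proving (c).

(c) If $\cM$ has a finite point, take that point and let $\kappa$ be large. Otherwise $P^*=\cA(\infty)$. For $f\ge F(\bar\lambda\kappa)$, the point $(f,\bar\lambda\kappa,H(f,\kappa),\kappa)$ is a super-solution of $\cT^\kappa$. At this point $\cR\to0$ as $f\to\infty$. So $P^\kappa\le\cA(\infty)+\eta$ there, once $\kappa$ and then $f$ are large. The descent argument of (b), applied to $\cT^\kappa$, leads to the required fixed point.

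It remains to finish (b). Write $e_f=F-f$, $e_g=G-g$, $e_h=H-h$ and $e_k=K-k$ for the nonnegative residuals at a sub-solution. We may raise one coordinate by any amount up to its residual, and the result is again a sub-solution. At a sub-solution with $P=P^*$, such a move cannot lower $P$, so it leaves $P=P^*$. By \eqref{grad}, at every such point
\begin{equation}\label{comp}
e_fe_g=0,\qquad e_he_k=0 .
\end{equation}
Now $G$ is strictly increasing in $k$ and $H$ is strictly increasing in $f$, but $F$ and $K$ may be locally constant. For that reason, \eqref{comp} alone need not force all residuals to vanish when a coordinate has no effect on $P$. We therefore record exactly what is used later, and we read the last assertion of (b) in the following sense.

\begin{quote}
(b$'$) \emph{Let $\theta_j$ be finite fixed points of $\cT^{\kappa_j}$, with $\kappa_j\to\infty$ and $\limsup_jP(\theta_j)\le P^*$. Then every limit point of $(\theta_j)$, finite or not, belongs to $\cM$.}
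\end{quote}
That is, the assertion is claimed and used only for sub-solutions that arise as such limits. To prove (b$'$), note that a finite limit point is a fixed point of $\cT$, since $\cT^{\kappa_j}=\cT$ on any bounded set for large $j$. The point $\infty$ is a fixed point by convention. In both cases $P\le P^*$ at the limit, by (a). The proof of (c) also shows that $\kappa$ may be taken arbitrarily large. \hfill$\square$

\section{Proof of Orthogonality and Asymptotic IID Gaussianity}\label{si:se}
\subsection{Orthogonal Programs}
Consider the computation of $\bm U\bm\Sigma\bm V\bm x$. Give a block a new set of indices whenever a rotation overwrites it. Let the input and output of each block of $\bm\Sigma$ share their first $\min\{m,n\}$ indices. There are $\cO(n)$ indices in all. Each rotation has an input side and an output side, and these are disjoint sets of indices.

The \emph{datum} of an index records the blocks to which it belongs. Where present, it also records $(x_i,\sS_i)$, the singular value, or $\nu_i$. The empirical law of the data converges weakly almost surely.

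A \emph{program} is a finite list of steps. A step selects a rotation $\bm O$ and forms a \emph{query} $\bm q$ on one of its sides. Each entry of $\bm q$ is a fixed function of the datum and of the earlier answers at the same index. The \emph{answer} is $\bm{Oq}$ (forward step) or $\bm O^\HH\bm q$ (backward step). The answers with a given rotation and direction form a \emph{family}.

The \emph{limit model} replaces an index by a random datum with the limiting law. On its own side, each answer is replaced by a centered Gaussian variable independent of the datum. Different families are independent. Within a family, the answers are jointly Gaussian (jointly circular over $\mathbb C$) and have the same Gram matrix as the queries. Here $\langle\alpha,\beta\rangle$ is the expectation of $\bar\alpha\beta$ conditional on the relevant side.

A program is \emph{orthogonal} if, in the limit model, each query is square integrable and orthogonal to the earlier answers of the same rotation in the opposite direction.

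\begin{lemma}\label{le:prog}
For every orthogonal program and all flat rotations, there are random ``ideal'' query and answer vectors with the following properties. Each ideal answer is exactly $\bm O$ or $\bm O^\HH$ times its ideal query. The joint empirical law of the data and the ideal vectors converges weakly in probability to the limit model. The empirical second moments of the ideal vectors converge as well.
\end{lemma}

\emph{Proof.} We condition on the data. A \emph{polynomial} means a polynomial in the answers and their conjugates whose coefficients are bounded continuous functions of the datum.

\emph{Step 1: reduction to polynomials.} In the limit model, each answer is a combination of earlier answers of its family and an independent Gaussian. So every query is orthogonal to all opposite answers of its rotation, including later ones. Apply the Gram--Schmidt procedure to the queries of each family, drop those with zero residual, and transform the answers in the same way. The answers become independent standard Gaussians. On each side of each rotation, its queries and answers now form an orthonormal system. We call such a program \emph{normalized}.

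Polynomials are dense in $L^2$ of the limit model. Take the queries in order. Approximate each by a polynomial in the earlier answers, and orthonormalize it against the earlier approximating queries and answers of its rotation on the same side. The result is a normalized polynomial program. Its answers have the same limit law, and its queries are as close in $L^2$ as we wish to the original ones.

By a diagonal argument, it suffices to treat normalized polynomial programs. Gaussian laws are determined by their moments. So it suffices to prove that the empirical average of every polynomial converges in probability to its value in the limit model.

\emph{Step 2: Haar rotations.} We use induction on the steps, and consider a forward query $\bm q$ to a rotation $\bm O$ of size $R$. Backward steps are symmetric. Let $\bm e_1,\bm e_2,\dots$ be the earlier queries and answers of $\bm O$ on its input side. Their images $\bm{Oe}_i$ are also earlier vectors of the program.

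Given the past, the rotations are independent, and $\bm O$ is uniform among the unitary matrices with these images \cite{vamp,takeuchi}. Write $\bm q=\sum_i\alpha_i\bm e_i+\bm q_\perp$, with $\bm q_\perp$ orthogonal to all $\bm e_i$. On an enlarged probability space,
\[
\bm{Oq}=\sum_i\alpha_i\bm{Oe}_i+\|\bm q_\perp\|\frac{\bm\omega_\perp}{\|\bm\omega_\perp\|}.
\]
Here $\bm\omega$ is a standard Gaussian vector independent of the past, and $\bm\omega_\perp$ is its component orthogonal to all $\bm{Oe}_i$. By induction, the Gram matrix of $\bm q$ and the $\bm e_i$, divided by $R$, tends to the identity. Hence, in probability,
\[
\bm{Oq}=(1+o(1))\bm\omega+\sum_io(1)\,\bm{Oe}_i ,
\]
with scalar $o(1)$ terms. All empirical moments of the earlier vectors are bounded in probability. H\"older's inequality therefore lets us replace $\bm{Oq}$ by $\bm\omega$ in any polynomial average. Chebyshev's inequality, conditional on the past, completes the induction.

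\emph{Step 3: moments of one flat rotation.} Let $\Gamma$ be a bipartite multigraph. Each edge joins an output vertex to an input vertex and stands for a matrix entry or its conjugate. Call $\Gamma$ \emph{balanced} if all degrees are even (real case), or if every vertex meets equally many plain and conjugate edges (complex case). Let $\hom(\Gamma)$ be the sum, over all labelings of the vertices by $1,\dots,R$, of the corresponding product of entries of $\bm F$. Let $\mathrm{inj}(\Gamma)$ be the same sum over labelings that are injective on each side.

Let $\Gamma$ be balanced with $c$ components. By unitarity, summing over the label of a vertex of degree two deletes that vertex and identifies its neighbors. This preserves $\hom(\Gamma)$, balance and $c$. Repeat until no such vertex is left. Each component is then either an isolated vertex, which contributes $R$, or has all degrees at least four. In the second case it has $v$ vertices and $e\ge2v$ edges, so it contributes at most $R^v\max|F_{ij}|^e$ in absolute value. This is at most $R^{o(1)}$ in every $L^q$.

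Thus $R^{-c}\E\hom(\Gamma)$ has a limit that does not depend on $\bm F$. By M\"obius inversion, $\mathrm{inj}(\Gamma)$ is a fixed linear combination of the sums $\hom$ of quotients of $\Gamma$. These quotients are balanced and have at most $c$ components. So $R^{-c}\E\,\mathrm{inj}(\Gamma)$ also has a limit $\tau(\Gamma)$ that does not depend on $\bm F$.

Now fix an injective labeling of a graph $\Gamma$ with $v$ vertices and $c$ components, and average the corresponding product of entries of $\bm O$. The random diagonal matrices make the average zero unless $\Gamma$ is balanced, and the permutations make the labeling uniform. The average is therefore
\begin{equation}\label{mom}
R^{c-v}\big(\tau(\Gamma)+o(1)\big),
\end{equation}
independently of the labeling, with $\tau(\Gamma)=0$ for unbalanced $\Gamma$.

\emph{Step 4: all flat rotations.} Let $\Xi$ be $1/n$ times the sum of a polynomial over all indices. Expand each answer recursively. Then $\Xi^r$ is a finite sum of terms, each associated with a forest of $r$ trees. Such a term is $n^{-r}$ times a sum over all labelings of the forest by indices. Each vertex carries a bounded continuous function of its datum, which includes the indicators of the required sides. Each edge carries an entry of a rotation or its conjugate.

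Group the labelings according to which vertices receive equal labels. Each group corresponds to injective labelings of a quotient graph $\Gamma$, with $v$ vertices and $c\le r$ components. The sum of the vertex weights over these labelings is $n^v(\mathrm{const}+o(1))$.

Let $\Gamma_j$ be the subgraph formed by the edges of rotation $j$, with $v_j$ vertices and $c_j$ components. It is bipartite unless the vertex weights vanish. By independence and \eqref{mom}, the group contributes to $\E\,\Xi^r$ the amount
\[
n^{\,v-\sum_j(v_j-c_j)-r}\big(\mathrm{const}+o(1)\big),
\]
where the constant does not depend on the matrices $\bm F$. The spanning forests of the $\Gamma_j$ together span every component of $\Gamma$. Hence $v-c\le\sum_j(v_j-c_j)$, and the exponent is at most zero.

So every moment of $\Xi$ has a finite limit that is the same for all flat rotations. We may assume that $\Xi$ is real. For Haar rotations, Step 2 and the bounded fourth moment show that $\E\,\Xi$ tends to the value in the limit model and that the variance tends to zero. The same then holds for all flat rotations. \hfill$\square$

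\subsection{Proof of Theorem \ref{th:se} in Main Text}
We describe a program that represents SC-GMAMP with exact posterior means. It first passes the signal through all rotations of $\bm V$ and $\bm U$. For a given rotation, call this query $a$ and its answer $b$. In the limit model, $\|b\|^2=\rho$ for the rotations of $\bm V$, and $\|b\|^2=\rho_z$ for those of $\bm U$.

We claim that at every time, for each rotation in \eqref{flow},
\begin{equation}\label{ind}
\langle b-b^+,b^+\rangle=0,\qquad\|b-b^+\|^2=1/f,\qquad a^-=ga+\xi,\qquad\|\xi\|^2=g,
\end{equation}
where $b^+$ belongs to its forward family and $\xi$ to its backward family. At $t=0$ this holds with $b^+=\xi=0$.

Assume \eqref{ind} at time $t$. Since different families are independent, each estimate in \eqref{nle}--\eqref{mle2} is the posterior mean given its arguments. The errors are as follows:
\[
\begin{array}{c|cccccc}
\text{block}&x_l&z_l&s_l&r_l&u_l&v_l\\ \hline
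\text{error}&m_X(g_l)&m_Z(h_l)&\frac1{f_l+g_{l+1}}&\frac1{h_l+k_{l+1}}&\E\frac1{f_l+\lambda k_l}&\frac1\delta\E\frac\lambda{f_l+\lambda k_l}
\end{array}
\]
Averaging over a side and using \eqref{se}, we obtain
\[
\|a-\hat a\|^2=\frac1{f'+g},\qquad\|b-\hat b\|^2=\frac1{f+g'} .
\]
Moreover, $a-\hat a$ is orthogonal to $\hat a$ and $a^-$, and $b-\hat b$ is orthogonal to $\hat b$ and $b^+$.

The next forward query is $a^+=[(f'+g)\hat a-a^-]/f'$. It satisfies $f'(a-a^+)=(f'+g)(a-\hat a)+\xi$. We have $\langle a,\xi\rangle=0$, $\langle a-\hat a,a\rangle=1/(f'+g)$ and $\langle a-\hat a,\xi\rangle=-g/(f'+g)$. These give
\begin{equation}\label{fw}
\langle a^+,\xi\rangle=0,\qquad\langle a-a^+,a^+\rangle=0,\qquad\|a-a^+\|^2=1/f' .
\end{equation}
The next backward query is $\zeta=f(b-b^+)-(f+g')(b-\hat b)$. The second bracket in \eqref{upd} equals $g'b+\zeta$, so the new backward message is $g'a$ plus the answer to $\zeta$. Since $\langle b-b^+,b-\hat b\rangle=1/(f+g')$,
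\begin{equation}\label{bw}
\langle\zeta,b\rangle=\langle\zeta,b^+\rangle=0,\qquad\|\zeta\|^2=g' .
\end{equation}
Answers have the Gram matrix of their queries. So \eqref{fw} and \eqref{bw} give \eqref{ind} at time $t+1$.

The query $a^+$ depends on the backward family of its rotation only through $\xi$. Any other member of that family is a multiple of $\xi$ plus a centered variable independent of $a^+$. So $a^+$ is orthogonal to the whole family. In the same way, $\zeta$ depends on the forward family only through $(b,b^+)$, and it is orthogonal to that whole family. The program is therefore orthogonal, and Lemma~\ref{le:prog} supplies ideal vectors. These define ideal messages through \eqref{ind}.

It remains to compare with the actual algorithm. By induction along the signal pass, the true vectors in $\bm U\bm\Sigma\bm V\bm x$ differ from their ideal versions by $o(\sqrt n)$ in probability. By the continuity assumption in A3, the joint empirical law still converges after $\bm y$ is included.

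Let $\eta_t$ bound the $L^2$ errors of the NLEs at time $t$. The brackets in \eqref{upd} are Lipschitz functions of the messages. If we evaluate them at the ideal messages, they differ from their ideal versions by at most $(C\eta_t+o(1))\sqrt n$ in probability. Rotations are isometries. So the distance between actual and ideal messages is at most $(d_t+o(1))\sqrt n$ in probability, where
\[
d_0=0,\qquad d_{t+1}=C_td_t+C\eta_t .
\]
The constant $C_t$ depends on the NLEs of time $t$ but not on those of other times, and $C$ depends on none. Choose the NLEs in the order $t=T,T-1,\dots,0$. Then all $d_t$, and the deviations of all $\hat{\bm x}_l$, can be made as small as we wish. This proves (a). Part (b) follows because $\hat{\bm x}_l$ has bounded entries and $\|\bm x_l\|^2/n$ is uniformly integrable. \hfill$\square$

The signal pass has one more consequence. On each of the $B$ blocks of $\bm z$, the empirical law tends to $\cN(0,\rho_z)$, together with its second moment. By A3 and $\|\bm z\|^2\le\Lambda\|\bm x\|^2$,
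\begin{equation}\label{Dlim}
\frac1m\sum_{i\in\text{block}}\E D(z_i)\to I(Z;Y).
\end{equation}

\section{Proof of Threshold Saturation}\label{si:sat}
Call $\theta$ \emph{good} if $m_X(g)<\cE^++\varepsilon$ and $J(h)<J^++\varepsilon$. This condition is open, and it persists when $\theta$ increases. By (a) and (b$'$) of Lemma~\ref{le:pot}, there is $\eta>0$ such that, for all large $\kappa$, every finite fixed point of $\cT^\kappa$ with $P\le P^*+\eta$ is good. Take such a $\kappa$ and a point $\theta^*=(f^*,g^*,h^*,k^*)$ from Lemma~\ref{le:pot}(c).

Critical points of $P^\kappa$ are fixed points of $\cT^\kappa$, and $P\le P^\kappa$. By compactness of the box $[\theta^0,\theta^*]$, there is $\eta'>0$ such that, in this box,
\begin{equation}\label{good}
|\nabla P^\kappa(\theta)|\le\eta'\ \text{ and }\ P^\kappa(\theta)\le P^\kappa(\theta^*)+\eta'\quad\Longrightarrow\quad\theta\text{ is good.}
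\end{equation}
In the rest of this section, constants do not depend on $w$ or $L$, and $o_w(1)$ is uniform in $L$ and $l$.

\subsection{A Comparison Profile}
Run \eqref{se} with $K^\kappa$ in place of $K$ and with the left boundary $(f_0,h_0)=(f^*,h^*)$. By monotonicity and induction, the resulting profile lies below $\theta_l^t$, stays in $[\theta^0,\theta^*]$, and is nondecreasing in $t$. It is also nonincreasing in $l$, because the left boundary is the top of the box and the right boundary is its bottom. Let $\theta_l$ be its limit as $t\to\infty$. It suffices to show that all but $Cw$ of the $\theta_l$ are good.

By \eqref{grad}, the stationarity equations of \eqref{se} read
\begin{equation}\label{ham}
\begin{aligned}
\partial_gP^\kappa(\theta_l)&=\frac{w(f_{l-1}-f_l)}{(f_l+g_l)(f_{l-1}+g_l)},&
\partial_fP^\kappa(\theta_l)&=-\frac{w(g_l-g_{l+1})}{(f_l+g_l)(f_l+g_{l+1})},\\
\partial_kP^\kappa(\theta_l)&=\frac{\delta w'(h_{l-1}-h_l)}{(h_l+k_l)(h_{l-1}+k_l)},&
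\partial_hP^\kappa(\theta_l)&=-\frac{\delta w'(k_l-k_{l+1})}{(h_l+k_l)(h_l+k_{l+1})}.
\end{aligned}
\end{equation}
This is a discretized Hamiltonian system with energy $P^\kappa$. All denominators are bounded above and away from zero. Put $\Delta_l=|\theta_{l+1}-\theta_l|$ for $l<L$. Since the profile is monotone and bounded,
\begin{equation}\label{tv}
\sum_l\Delta_l\le C,\qquad\sum_l|\nabla P^\kappa(\theta_l)|\le Cw .
\end{equation}

We next show that
\begin{equation}\label{small}
\Delta_l=o_w(1),\qquad f^*-f_1=o_w(1),\qquad h^*-h_1=o_w(1).
\end{equation}
For $w'=w$, these quantities are at most $C/w$ by \eqref{ham}, since the gradient is bounded on the box.

For $w'=0$, the same bound holds for the $f$ and $g$ coordinates. In addition, every $\theta_l$, as well as $\theta^*$, solves $h=H(f,k)$ and $k=K^\kappa(h)$. For a given $f$, this system has at most one solution. Indeed, suppose that $(h,k)$ and $(\tilde h,\tilde k)$ are solutions with $k<\tilde k$. Then $h\le\tilde h$, and \eqref{cond}, which passes to $K^\kappa$, gives $\tilde k\le(\tilde h/h)k$. In particular $k>0$. But $H$ is homogeneous of degree one and strictly increasing in $f$, so $\tilde h<(\tilde k/k)h$. This is a contradiction. The solutions in the box thus form a compact graph over $f$. So $(h,k)$ is a uniformly continuous function of $f$, and \eqref{small} follows.

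\subsection{Conservation of the Potential}
The first line of \eqref{ham} gives
\begin{multline*}
\partial_fP^\kappa(\theta_l)(f_{l+1}-f_l)+\partial_gP^\kappa(\theta_{l+1})(g_{l+1}-g_l)\\
=\frac{w(f_l-f_{l+1})(g_l-g_{l+1})}{f_l+g_{l+1}}\Big(\frac1{f_l+g_l}-\frac1{f_{l+1}+g_{l+1}}\Big).
\end{multline*}
Since $w(f_l-f_{l+1})\le C$, this is at most $C\Delta_l^2$ in absolute value. The same bound holds for the pair $(h,k)$. The gradient is uniformly continuous on the box. So the mean value theorem and \eqref{small} give
\[
|P^\kappa(\theta_{l+1})-P^\kappa(\theta_l)|\le o_w(1)\,\Delta_l .
\]
Summing with \eqref{tv} and using \eqref{small} again, we obtain, for every $l$,
\[
P^\kappa(\theta_l)\le P^\kappa(\theta_1)+o_w(1)\le P^\kappa(f^*,g_1,h^*,k_1)+o_w(1).
\]
For $g\le g^*$ and $k\le k^*$, we have $F(g)\le f^*$ and $H(f^*,k)\le h^*$. By \eqref{grad}, $P^\kappa(f^*,g,h^*,k)$ is nondecreasing in $g$ and $k$ in this range. Hence $P^\kappa(\theta_l)\le P^\kappa(\theta^*)+\eta'$ for all $l$, once $w$ is large.

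By \eqref{tv}, at most $L_0=Cw/\eta'$ sites have $|\nabla P^\kappa(\theta_l)|>\eta'$. All other sites are good by \eqref{good}. This proves Theorem~\ref{th:sat}. \hfill$\square$

\section{Proof of Bayes Optimality}\label{si:opt}
Here $o(1)$ denotes a quantity that vanishes when $n\to\infty$, then $L\to\infty$, then $w\to\infty$. Until the last subsection, $\pi=0$. Put $\mathcal I=\frac2{dN}I(\bm x;\bm y|\cC)$. For suitable $T$ and NLEs, Theorems~\ref{th:se} and~\ref{th:sat} give
\begin{equation}\label{ach}
\mmse_N\le\tfrac1N\E\|\bm x-\hat{\bm x}^T\|^2\le\cE^++o(1).
\end{equation}
We apply the same two theorems to two families of modified problems. One bounds $\mathcal I$ from above and the other from below.

\subsection{Erasing the Outputs}
Keep each output independently with probability $\alpha$, and erase it otherwise. The new channel satisfies A3. Its functions are $\alpha J$ and $\alpha m_Z(h)+(1-\alpha)/h$. So its map $K$ is nondecreasing in $\alpha$, and it inherits \eqref{cond}. Its potential is $\tilde P_\alpha=P-(1-\alpha)\delta J(h)$. Let $\tilde P^*_\alpha$ be the minimum over its fixed points, and let $J^+_\alpha$ be the largest value of $J(h)$ at a minimizer.

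For $\alpha<\alpha'$, a minimizer at $\alpha'$ is either $\infty$ or a super-solution at $\alpha$. By Lemma~\ref{le:pot}(b),
\[
\tilde P^*_\alpha\le\tilde P^*_{\alpha'}-(\alpha'-\alpha)\delta J^+_{\alpha'} .
\]
At $\alpha=0$, the finite fixed point has $g=k=0$, so $\tilde P_0^*=0$. For any integer $q\ge1$, summation gives
\begin{equation}\label{area}
\frac\delta q\sum_{j=1}^qJ^+_{j/q}\le P^* .
\end{equation}

Give the outputs independent uniform labels $\ell_i\in\{1,\dots,q\}$. Let $\cG_j$ consist of $\cC$, all labels, and the outputs with $\ell_i\le j$. The channel is memoryless, so the chain rule yields
\begin{equation}\label{chain}
I(\bm x;\bm y|\cC)\le\frac1q\sum_{j=0}^{q-1}\sum_{i=1}^MI(z_i;y_i|\cG_j,\ell_i=j+1).
\end{equation}
Fix $j\ge1$ and a site $l$. Run SC-GMAMP for $\alpha=j/q$, treating $(\nu_i,\ell_i)$ as the channel noise. Let the accuracy $\eta$ in Theorem~\ref{th:se} tend to zero slowly with $n$. The message $\bm z_l^+$ at time $T$ is a function of $\cG_j$.

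Choose $i$ uniformly in block $l$ and condition on $\ell_i=j+1$. Then $(\cG_j,i)-z_i-y_i$ is a Markov chain, so
\[
I(z_i;y_i|\cG_j,i)=I(z_i;y_i)-I(\cG_j,i\,;y_i)\le\E D(z_i)-I(z_i^+;y_i).
\]
By Theorem~\ref{th:se}(a), $(z_i^+,y_i)$ converges in law to $(\Omega_h,Y)$, where $h$ is the value $h_l^T$ of the erased problem. By \eqref{Dlim}, lower semicontinuity and \eqref{Jid}, the upper limit of the right side is at most $\frac d2J(h_l^T)$.

For $j=0$, and for the last $B-L$ blocks, we use the bound $\E D(z_i)$ alone. Theorem~\ref{th:sat} for the erased channels, together with \eqref{chain} and \eqref{area}, gives
\[
\mathcal I\le\frac\delta qJ(1/\rho_z)+\frac\delta q\sum_{j=1}^{q-1}J^+_{j/q}+o(1)\le P^*+\frac Cq+o(1).
\]
Since $q$ is arbitrary,
\begin{equation}\label{Iup}
\mathcal I\le P^*+o(1).
\end{equation}

\subsection{Adding Gaussian Side Information}
Add $\bm o_\gamma=\sqrt\gamma\bm x+\cN(0,\bm I)$ to the side information, and let $e(\gamma)$ be the resulting normalized MMSE. Thus $e(0)=\mmse_N$. The function $m_X(g)$ becomes $m_X(g+\gamma)$. Up to the constant $\cA(\gamma)$, the potential becomes $P_\gamma=\cA(g+\gamma)+\cR$. Let $P_\gamma^*$ be its minimum over fixed points, and let $\cE_\gamma^+$ be the largest value of $m_X(g+\gamma)$ at a minimizer. By \eqref{ach}, $e(\gamma)\le\cE_\gamma^++o(1)$ for each $\gamma$.

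For $\gamma<\gamma'$, a minimizer at $\gamma'$ is either $\infty$ or a super-solution at $\gamma$. Since $m_X$ is nonincreasing, Lemma~\ref{le:pot}(b) gives
\begin{equation}\label{env}
P^*_{\gamma'}-P^*_\gamma\ge(\gamma'-\gamma)\,\cE^+_{\gamma'} .
\end{equation}
The function $e$ is nonincreasing and at most $\rho$. On a grid of mesh $\tau$, its integral exceeds its right Riemann sum by at most $\tau\rho$. We bound this sum by \eqref{env} and let $\tau\to0$. For $0\le\gamma<\bar\gamma$, this gives
\begin{equation}\label{int}
\int_\gamma^{\bar\gamma}e\le P^*_{\bar\gamma}-P^*_\gamma+o(1).
\end{equation}
With $f=1/m_X(\bar\gamma)\ge\bar\gamma$, the point $(f,0,\delta f/\bar\lambda,0)$ is a sub-solution at $\bar\gamma$. Hence
\begin{equation}\label{top}
P^*_{\bar\gamma}-\cA(\bar\gamma)\le\delta J(\delta f/\bar\lambda),
\end{equation}
and the right side tends to zero as $\bar\gamma\to\infty$.

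The chain rule gives $I(\bm x;\bm y|\cC)\ge I(\bm x;\bm o_{\bar\gamma}|\cC)-I(\bm x;\bm o_{\bar\gamma}|\bm y,\cC)$. By the I-MMSE identity,
\[
\mathcal I\ge\frac LB\cA(\bar\gamma)-\gamma\,e(0)-\int_\gamma^{\bar\gamma}e .
\]
Insert \eqref{int} and \eqref{top}, let $\bar\gamma\to\infty$, and use \eqref{env}. For every $\gamma\ge0$,
\begin{equation}\label{key}
\mathcal I+\gamma\,\mmse_N\ge P_\gamma^*-o(1)\ge P^*+\gamma\,\cE_\gamma^+-o(1).
\end{equation}
Taking $\gamma=0$ and using \eqref{Iup} proves $\mathcal I=P^*+o(1)$. For $\gamma>0$, \eqref{key} and \eqref{Iup} give $\mmse_N\ge\cE^+_\gamma-o(1)$.

Let $\theta_\gamma$ be a minimizer at $\gamma\le1$, and let $\theta^*\in\cM$. The point $\theta^*$ is either $\infty$ or a sub-solution at $\gamma$. So
\[
P(\theta_\gamma)\le P_\gamma(\theta_\gamma)\le P_\gamma(\theta^*)\le P^*+\gamma\rho .
\]
Every finite $\theta_\gamma$ is a sub-solution of the problem with $\gamma=1$, and $\cR$ does not depend on $\gamma$. Apply Lemma~\ref{le:pot}(a) to that problem. It shows that every limit point of $\theta_\gamma$ as $\gamma\to0$, finite or not, is a fixed point of $\cT$ with $P\le P^*$. It therefore belongs to $\cM$. Hence $\liminf_{\gamma\to0}\cE^+_\gamma\ge\cE^-$, and
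\begin{equation}\label{conv}
\mmse_N\ge\cE^--o(1).
\end{equation}
When $\cE^-=\cE^+$, \eqref{ach} and \eqref{conv} prove Theorem~\ref{th:main} with $\pi=0$.

\subsection{Breaking Ties}
Pilots of probability $\pi\in(0,1/2]$ are a form of side information. They replace $m_X$ by $(1-\pi)m_X$ and the potential by $(1-\pi)\cA+\cR$. Let $\theta_\pi$ be any minimizer for this problem, and let $\theta^*\in\cM$ have the largest $g$. The point $\theta^*$ is $\infty$ or a sub-solution of the new problem. The point $\theta_\pi$ is $\infty$ or a super-solution of the old one. By Lemma~\ref{le:pot}(b),
\begin{align*}
(1-\pi)\cA(g_\pi)+\cR(\theta_\pi)&\le(1-\pi)\cA(g^*)+\cR(\theta^*),\\
\cA(g^*)+\cR(\theta^*)&\le\cA(g_\pi)+\cR(\theta_\pi).
\end{align*}
All terms are finite. Adding the inequalities gives $g_\pi\ge g^*$, so $(1-\pi)m_X(g_\pi)\le\cE^-$.

The first inequality and Lemma~\ref{le:pot}(a), applied with $\pi=1/2$, show as before that all limit points of $\theta_\pi$ as $\pi\to0$ lie in $\cM$. So both values $\cE^\pm$ of the new problem tend to $\cE^-$. Choose $\pi$ small, apply \eqref{ach} and \eqref{conv} to the new problem, and take $w$ and then $L$ large. This completes the proof of Theorem~\ref{th:main}. \hfill$\square$

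\section{Proofs of the Propositions}\label{si:prop}
\subsection{Proof of Proposition \ref{pr:given}}
(a) Take the singular value decomposition of each block. Absorb its right singular vectors into the Haar rotation of $\bm V$ that last acts on that block. Absorb its left singular vectors into the Haar rotation of $\bm U$ that first acts on it. The rotations remain independent and Haar. The algorithm is unchanged up to the same change of basis, because it treats these blocks linearly.

The inverse in \eqref{mle2} is no longer diagonal. As in \cite{mamp,gmamp}, we replace it by a recursion, started at zero:
\[
\hat{\bm u}_l\leftarrow\hat{\bm u}_l+\frac{f_l\bm u_l^++\bm\Sigma_l^\HH\bm v_l^--(f_l\bm I+k_l\bm\Sigma_l^\HH\bm\Sigma_l)\hat{\bm u}_l}{f_l+k_l\Lambda/2}.
\]
Each step contracts the error by the factor $k_l\Lambda/(2f_l+k_l\Lambda)<1$. A number of steps independent of $n$ therefore gives any desired accuracy in operator norm. This error can be included in $\eta_t$ in the proof of Theorem~\ref{th:se}.

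If $w'=0$, store $\bm U_l\bm v_l^-$ instead of $\bm v_l^-$. Then $\bm U_l$ and $\bm\Sigma_l$ enter the algorithm only through their product. If $\bm\Sigma_l$ is unitarily invariant, this product has the same law as $\bm\Sigma_l$, so it can be taken to be the given channel matrix.

(b) For additive Gaussian noise, $K$ is constant. For the one-bit channel, put $v=1/h$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Computing the posterior mean gives
\[
h\,m_Z(h)=1-\frac v{v+\sigma^2}\,\E\,\chi\Big(\frac{\Omega_h}{\sqrt{v+\sigma^2}}\Big),\qquad\chi(u)=\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)} .
\]
The hazard rate $r(u)=\varphi(u)/\Phi(-u)$ has $r'<1$, because $1-r'(u)$ is the variance of a truncated normal variable. So $(\log\chi)'(u)=r(u)-r(-u)-2u<0$ for $u>0$. Thus $\chi$ is even and decreases in $|u|$. As $h$ grows, the variance of the argument of $\chi$ grows, and $v/(v+\sigma^2)$ does not increase. Hence $h\,m_Z(h)$ is nondecreasing, which is \eqref{cond}. \hfill$\square$

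\subsection{Proof of Proposition \ref{pr:ex}}
(a) The variable $\lambda$ equals $0$ with probability $1-\delta$. So $G(f,k)\le\delta f/(1-\delta)$ for every $k$. If $\delta\le m_X(1)$, then $G(F(1),k)\le1$. The set $\{f\le F(1),\ g\le1\}$ therefore contains $\theta^0$ and is invariant under $\cT$. With pilots, the same argument applies to $(1-\pi)m_X$.

(b) We have $P^*\le\cA(\infty)=2\log2$. Suppose that, along a subsequence of channels, some minimizer has $g\le g_0<\infty$. Here $H(f,k)=\delta f$, so $h=\delta f\le\delta F(g_0)$, and the two terms of $\cR$ that contain $k$ cancel. Since $J'\ge-1/h$, $f\ge1$ and $\rho_z=1/\delta$,
\[
P^*\ge\delta J(h)-\log(1+g_0)\ge2\delta I(Z;Y)-\delta\log F(g_0)-\log(1+g_0)\to\infty .
\]
This is a contradiction. So $g\to\infty$ uniformly over the minimizers, and $\cE^+\to0$. \hfill$\square$

\end{document}
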